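\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\nt}{\lfloor nt\rfloor}

\title{An Elementary Proof of the Sequential Functional Central Limit Theorem for Context-Adaptive Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A threshold classifier can reproduce the conditional label frequencies of a population if its threshold varies with a covariate. Steland (2026) estimates this threshold by a sliding window and proves a sequential functional central limit theorem, on which confidence bands and change-point tests are based. That proof draws on the general theory of Donsker classes. We give a short, direct proof. A single fourth-moment inequality, obtained by symmetrizing and then using the reflection principle twice, controls the fluctuations in time and in the covariate on one finite grid. The theorem then follows from an algebraic identity. Only the multivariate central limit theorem and basic facts about weak convergence are quoted. No chaining, entropy bound or invariance principle is needed. The covariate may have any law, and the compactness and smoothness assumptions of the original theorem are weakened.
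\end{abstract}

\noindent\textbf{Keywords:} Classification; monitoring; reflection principle; sequential empirical process; threshold adaptation

\section{Introduction}

Many classifiers and monitoring rules raise an alarm when a standardized score $U$ exceeds a threshold. Suppose that the frequency of the true label $Y\in\{0,1\}$ depends on a covariate $Z$, as the frequency of credit default depends on the size of a loan. It is then natural to ask that alarms and positive labels be equally frequent at each value of $Z$. If $U$ is independent of $Z$ and has a continuous, strictly increasing distribution function $\Psi$, the threshold $\Psi^{-1}(1-P(Y=1\mid Z=z))$ achieves this.

\citet{Steland2026} proposed this rule and estimated the conditional probability by the proportion of positive labels in a window $[z-h,z+h]$. The main limit theorem of that paper, its Theorem~3.4, concerns a fixed bandwidth $h$. It states that the normalized errors of the estimated probability and of the estimated threshold converge weakly to Gaussian processes, jointly in $z$ and in the fraction of the sample observed so far. The uniform confidence bands, functional tests and change-point test of that paper all rest on it.

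The original proof delegates its probabilistic content to several results in \citet{VW2023}. A Glivenko--Cantelli theorem is used to linearize the estimator. The linear term is handled by the Donsker property of intervals, which is derived there by chaining under an entropy condition, and by permanence properties of Donsker classes. A further result, their Theorem~2.12.1, adds the time parameter.

Here we replace all of these by one inequality with a short proof. Consider the observations that arrive in a given period and fall in a given set, and let $\lambda$ be their expected number. We show that the largest centered count, over all initial parts of the period and all cut points on the line, has fourth moment at most $192(\lambda+\lambda^2)$. Now cut time into $m$ strips, and likewise the line. Each strip has $\lambda\approx n/m$, so the fourth moments add up to $O(n^2/m)$. After scaling by $\sqrt n$, this is asymptotic tightness. The same inequality controls the random denominator of the estimator. What remains is algebra and the mean value theorem.

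On the way we reprove the functional central limit theorem for the sequential empirical distribution function. This result goes back to \citet{Muller1970} and, without the time parameter, to \citet{Donsker1952}. Quoting it would leave the real work undone, and its usual proofs need more than the argument above. \citet{BW1971} rely on a general fluctuation inequality for multiparameter processes. The other standard route first proves Donsker's theorem and then adds time by Ottaviani's inequality, see \citet[Section~2.12]{VW2023} and \citet{Bucher2015}. Elementary proofs of the first stage are given by \citet[Chapter~V]{Pollard1984}, who applies a maximal inequality on each interval of a grid, and by \citet{Marckert2008}, who combines the invariance principle for random walks with a coupling. Our argument has only one stage. For related fixed-bandwidth limit theorems for kernel smoothers, see \citet{CM2000}.

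The individual devices are classical, and Pollard's proof is the closest in spirit. Attaching random signs to a sample and sorting it is familiar from \citet[Section~II.3]{Pollard1984}. The reflection inequality is L\'evy's, see \citet[Chapter~2]{LT1991}. Applying a maximal inequality one coordinate at a time is an idea from the theory of multiparameter partial sums, see \citet{Wichura1969} and \citet{PP1973}. The union bound over strips is as in \citet{Billingsley1968}, and \citet{SS2024} use moments of order above two in this way for sequential empirical processes. Our contribution is to combine these devices into a short and complete proof of Steland's theorem.

Section~2 fixes the notation and lists the facts that we quote. Section~3 states the theorem and compares it with the original. Section~4 records some applications, and Section~5 contains the whole proof.

\section{Preliminaries and method}

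\subsection{Threshold estimation}

Let $(Y_i,Z_i)$, $i\ge1$, be i.i.d.\ with values in $\{0,1\}\times\R$. Their law is arbitrary and may have atoms. Fix $h>0$ and put
\[
A_n(z,h)=\frac1n\sum_{i=1}^n Y_i\one_{\{|Z_i-z|\le h\}},\qquad
B_n(z,h)=\frac1n\sum_{i=1}^n \one_{\{|Z_i-z|\le h\}}.
\]
Write $p_A(z,h)$ and $p_B(z,h)$ for their expectations. Where $p_B(z,h)>0$, the local label probability and its estimator are
\[
\pi(z,h)=\frac{p_A(z,h)}{p_B(z,h)},\qquad
\hat\pi_n(z,h)=\frac{A_n(z,h)}{B_n(z,h)},
\]
with $0/0=0$. Let $\Psi$ be a continuous, strictly increasing distribution function with density $\psi=\Psi'$, and let $q(r)=\Psi^{-1}(1-r)$ for $0<r<1$. The threshold and its estimator are
\[
c(z,h)=q(\pi(z,h)),\qquad \hat c_n(z,h)=q(\hat\pi_n(z,h)).
\]
We set $\hat c_n(z,h)=0$ if $\hat\pi_n(z,h)\in\{0,1\}$. The proof shows that this convention has no effect on the limit.

Given $K\subset\R$ and $t_0\in(0,1)$, we study, for $n\ge1/t_0$ and $(t,z)\in[t_0,1]\times K$,
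\[
\sP_n(t,z,h)=\sqrt n\,\bigl(\hat\pi_{\nt}(z,h)-\pi(z,h)\bigr),\qquad
\sC_n(t,z,h)=\sqrt n\,\bigl(\hat c_{\nt}(z,h)-c(z,h)\bigr).
\]

\subsection{Weak convergence}

The space $\ell^\infty(T)$ of bounded real functions on a set $T$ carries the supremum norm $\|\cdot\|$. Weak convergence $\Rightarrow$ and the symbols $o_P$ and $O_P$ refer to outer probability $P^*$. Besides the multivariate central limit theorem, we quote two general facts \citep[Theorems~18.14, 18.10 and 18.11]{Vaart1998}. Neither is specific to empirical processes.

\begin{itemize}
\item[(W1)] Random maps $X_n$ converge weakly in $\ell^\infty(T)$ to a tight limit if two conditions hold. First, all finite-dimensional distributions converge. Second, for all $\varepsilon,\delta>0$ there is a finite partition $T=\bigcup_j T_j$ such that
\[
\limsup_{n\to\infty}P^*\Bigl(\max_j\sup_{x,y\in T_j}|X_n(x)-X_n(y)|\ge\varepsilon\Bigr)\le\delta.
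\]
\item[(W2)] If $X_n\Rightarrow X$ in $\ell^\infty(T)$, the map $\Lambda:\ell^\infty(T)\to\ell^\infty(T')$ is continuous, and $\|X_n'-\Lambda X_n\|=o_P(1)$, then $X_n'\Rightarrow\Lambda X$.
\end{itemize}

\section{Asymptotic theory}

To describe the limits, let
\begin{align*}
\gamma_1(u,v,h)&=P(|Z_1-u|\le h,\ |Z_1-v|\le h),\\
\gamma_2(u,v,h)&=P(|Z_1-u|\le h,\ |Z_1-v|\le h,\ Y_1=1),
\end{align*}
and
\[
\eta(u,v,h)=\frac{(1-\pi(u,h)-\pi(v,h))\,\gamma_2(u,v,h)+\pi(u,h)\pi(v,h)\,\gamma_1(u,v,h)}{p_B(u,h)\,p_B(v,h)}.
\]

\begin{theorem}\label{main}
Let $K\subset\R$ be any nonempty set with $\inf_{z\in K}p_B(z,h)>0$, and let $t_0\in(0,1)$.
\begin{itemize}
\item[(i)] We have $\sP_n\Rightarrow\sP$ in $\ell^\infty([t_0,1]\times K)$, where $\sP$ is a tight centered Gaussian process with
\[
\operatorname{Cov}\bigl(\sP(s,u,h),\sP(t,v,h)\bigr)=\frac{s\wedge t}{st}\,\eta(u,v,h).
\]
\item[(ii)] Suppose also that $0<a\le\pi(z,h)\le b<1$ on $K$, that $q$ is differentiable at every point of $[a,b]$, and that $q'$ is continuous on $[a,b]$. Then $\sC_n\Rightarrow\sC$ in $\ell^\infty([t_0,1]\times K)$, where $\sC(t,z,h)=q'(\pi(z,h))\,\sP(t,z,h)$. This is a tight centered Gaussian process with
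\[
\operatorname{Cov}\bigl(\sC(s,u,h),\sC(t,v,h)\bigr)=\frac{s\wedge t}{st}\,\zeta(u,v,h),\qquad
\zeta(u,v,h)=\frac{\eta(u,v,h)}{\psi(c(u,h))\,\psi(c(v,h))}.
\]
\end{itemize}
In particular, taking $t=1$, the processes $\sqrt n(\hat\pi_n-\pi)$ and, under the assumptions of (ii), $\sqrt n(\hat c_n-c)$ converge weakly in $\ell^\infty(K)$ to tight centered Gaussian processes with covariance functions $\eta$ and $\zeta$.
\end{theorem}

\begin{remark}
Theorem~\ref{main} contains Theorem~3.4 of \citet{Steland2026}. Part (i) of that theorem assumes in addition that $K$ is compact and that $0<\pi<1$ on $K$. Part (ii) assumes that $K$ is compact, that $a\le\inf_K\pi<\sup_K\pi\le b$, that $p_A$ and $p_B$ are Lipschitz on $K$, and that $q$ is twice differentiable on $[a,b]$. Then $q'$ is continuous on $[a,b]$. Moreover $p_B$ is positive on $K$, since $\pi$ is defined there, so continuity and compactness give $\inf_K p_B>0$. As $q$ is defined on all of $(0,1)$, derivatives at $a$ and $b$ are ordinary two-sided derivatives.
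\end{remark}

\begin{remark}
Like the original, Theorem~\ref{main} concerns a real covariate, and our proof uses the order of the real line. For extensions to windows such as Euclidean balls in $\R^d$, the general theory remains the appropriate tool.
\end{remark}

\section{Applications: Pointwise limits, local bandwidths and change detection}

The following consequences are not needed for the proof.

\begin{example}[Pointwise limits]
Let $p_B(z,h)>0$ and take $K=\{z\}$. Then $\sqrt n(\hat\pi_n(z,h)-\pi(z,h))$ is asymptotically centered normal with variance $\eta(z,z,h)=\pi(z,h)(1-\pi(z,h))/p_B(z,h)$. If $q$ is differentiable at $\pi(z,h)\in(0,1)$, the choice $a=b=\pi(z,h)$ gives the corresponding limit for $\hat c_n(z,h)$. These are the central limit theorems of \citet[Section~3.2]{Steland2026}.
\end{example}

\begin{example}[Local bandwidths]
The proof never uses that the windows have equal length. Hence the convergence holds jointly in $(t,z,h)$ when $(z,h)$ ranges over any set on which the assumed bounds on $p_B$ and $\pi$ hold. In the covariance formulas, $u$ and $v$ then carry their own bandwidths. This covers deterministic bandwidths $h(z)$ that widen where the data are sparse.
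\end{example}

\begin{example}[Change detection]
Assume the conditions of (ii) and $t_0<1/2$. Let $\hat c_{k+1,n}$ be the estimator based on observations $k+1,\dots,n$. The proof of Theorem~\ref{main} applies to it with $S_n-S_k$ in place of $S_k$ and $1-t$ in place of the factor $t$. Uniformly in $t\in[t_0,1-t_0]$ and $z\in K$, it gives
\[
(1-t)\sqrt n\,\bigl(\hat c_{\nt+1,n}(z,h)-c(z,h)\bigr)=\sC_n(1,z,h)-t\,\sC_n(t,z,h)+o_P(1).
\]
With suprema over the same range, the split-sample statistic therefore satisfies
\[
\sup_{t,z}\,t(1-t)\sqrt n\,\bigl|\hat c_{\nt}(z,h)-\hat c_{\nt+1,n}(z,h)\bigr|
\ \stackrel{d}{\longrightarrow}\ \sup_{t,z}\,t\,\bigl|\sC(t,z,h)-\sC(1,z,h)\bigr|.
\]
\end{example}

\section{Proofs}

Let $V_1,V_2,\dots$ be i.i.d.\ real random variables with an arbitrary law $\mu$. For a Borel set $J$, define the centered counts
\[
S_k(J)=\sum_{i=1}^k\bigl(\one_{\{V_i\in J\}}-\mu(J)\bigr).
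\]
Let $\calH$ consist of all half-lines $(-\infty,x]$ and $(-\infty,x)$, $x\in\R$. Each of them is a monotone limit of closed half-lines with rational endpoints. Hence the suprema over $\calH$ below can be taken over a countable set and are measurable.

\subsection{Nonasymptotic bounds}

Let $\epsilon_1,\epsilon_2,\dots$ be independent fair signs, independent of everything else.

\begin{lemma}[L\'evy's reflection inequality]\label{reflect}
Let $x_1,\dots,x_l$ be vectors in a normed space, and let $R_k=\sum_{i\le k}\epsilon_ix_i$. Then $E\max_{k\le l}\|R_k\|^4\le2E\|R_l\|^4$.
\end{lemma}

\begin{proof}
Fix $r\ge0$ and consider the sign vectors with $\max_k\|R_k\|>r$. Flipping all signs after the first $k$ with $\|R_k\|>r$ is a bijection of this set. The values of $R_l$ before and after the flip have midpoint $R_k$, so at least one of them has norm greater than $r$. Thus $P(\max_k\|R_k\|>r)\le2P(\|R_l\|>r)$. Integrate against $4r^3\,dr$.
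\end{proof}

\begin{lemma}\label{strip}
Let $J$ be a Borel set, $l\ge1$ and $\lambda=l\mu(J)$. Then
\[
E\max_{k\le l}\,\sup_{H\in\calH}|S_k(J\cap H)|^4\le192\,(\lambda+\lambda^2).
\]
\end{lemma}

\begin{proof}
Define $x_i\in\ell^\infty(\calH)$ by $x_i(H)=\one_{\{V_i\in J\cap H\}}$, and let $R_k=\sum_{i\le k}\epsilon_ix_i$. Define $x_i'$ in the same way from an independent copy of the sample. By Jensen's inequality for the expectation over the copy, the left-hand side is at most
\[
E\max_{k\le l}\Bigl\|\sum_{i\le k}(x_i-x_i')\Bigr\|^4
=E\max_{k\le l}\Bigl\|\sum_{i\le k}\epsilon_i(x_i-x_i')\Bigr\|^4
\le16\,E\max_{k\le l}\|R_k\|^4.
\]
The equality holds because exchanging any $V_i$ with its copy preserves the joint law. The inequality is the triangle inequality in $L^4$.

Now fix $V_1,\dots,V_l$, and let $N$ of them lie in $J$. Sort these $N$ points in increasing order, breaking ties by index, and call their signs $\sigma_1,\dots,\sigma_N$. These are again independent fair signs. A half-line picks out an initial segment of the sorted list, so every coordinate of $R_l$ equals $\sigma_1+\dots+\sigma_j$ for some $0\le j\le N$. Apply Lemma~\ref{reflect} first in the order of arrival and then in the sorted order. With $E_\epsilon$ denoting expectation over the signs,
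\[
E_\epsilon\max_{k\le l}\|R_k\|^4\le2E_\epsilon\|R_l\|^4
\le4E_\epsilon(\sigma_1+\dots+\sigma_N)^4=4(3N^2-2N)\le12N^2.
\]
Finally, $N$ is binomial with mean $\lambda$, so $EN^2\le\lambda+\lambda^2$.
\end{proof}

\subsection{Functional central limit theorems}

Put $G_n(t,H)=S_{\nt}(H)/\sqrt n$ for $t\in[0,1]$ and $H\in\calH$.

\begin{lemma}[M\"uller's theorem]\label{muller}
We have $G_n\Rightarrow G$ in $\ell^\infty([0,1]\times\calH)$, where $G$ is a tight centered Gaussian process with
\[
\operatorname{Cov}\bigl(G(s,H),G(t,H')\bigr)=(s\wedge t)\operatorname{Cov}\bigl(\one_H(V_1),\one_{H'}(V_1)\bigr).
\]
\end{lemma}

\begin{proof}
The finite-dimensional distributions converge to the stated Gaussian laws by the multivariate central limit theorem, applied to the independent blocks of observations between consecutive time points. It remains to find the partition in (W1).

Fix $m\ge1$ and partition $[0,1]\times\calH$ into cells according to the value
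\[
(i,j)=\bigl(\lfloor mt\rfloor,\lfloor m\mu(H)\rfloor\bigr)\in\{0,\dots,m\}^2.
\]
Let $J_j$ be the interval, possibly empty, of points that belong to some but not all half-lines $H$ with $\lfloor m\mu(H)\rfloor=j$. If there are such half-lines, their union and their intersection are limits of monotone sequences of them, so both have measure in $[j/m,(j+1)/m]$. Hence $\mu(J_j)\le1/m$, whether or not $\mu$ has atoms.

Put $l=\lceil n/m\rceil$ and $k_i=\lfloor ni/m\rfloor$, and define
\[
M_j=\max_{k\le n}\sup_{H\in\calH}|S_k(J_j\cap H)|,\qquad
M_i'=\max_{k\le l}\sup_{H\in\calH}|S_{k_i+k}(H)-S_{k_i}(H)|.
\]
By Lemma~\ref{strip}, each of these $2(m+1)$ variables has fourth moment at most $192(l+l^2)$. For $M_j$ we use $n\mu(J_j)\le l$, and for $M_i'$ we use the shifted sample and $J=\R$.

Let $(s,H)$ and $(t,H')$ lie in cell $(i,j)$. Then $H$ and $H'$ agree outside $J_j$, and both $\lfloor ns\rfloor$ and $\nt$ lie in $[k_i,k_i+l]$. Therefore
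\begin{align*}
\sqrt n\,|G_n(t,H')-G_n(s,H)|
&\le|S_{\nt}(H')-S_{\nt}(H)|+|S_{\nt}(H)-S_{\lfloor ns\rfloor}(H)|\\
&\le2M_j+2M_i'.
\end{align*}
So if $G_n$ has oscillation at least $\varepsilon$ on some cell, one of the $2(m+1)$ variables is at least $\varepsilon\sqrt n/4$. By Markov's inequality, the latter event has probability at most
\[
2(m+1)\Bigl(\frac4\varepsilon\Bigr)^4\,\frac{192(l+l^2)}{n^2}
\ \longrightarrow\ 384\Bigl(\frac4\varepsilon\Bigr)^4\,\frac{m+1}{m^2},\qquad n\to\infty.
\]
The limit is arbitrarily small for large $m$, so (W1) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We suppress $h$ and write $k=\nt$ and $\beta=t_0\inf_Kp_B>0$.

(i) Store each label as a sign, by setting
\[
V_i=(2Y_i-1)e^{Z_i},\qquad I_z=[e^{z-h},e^{z+h}].
\]
An observation lies in the window around $z$ with label $1$ exactly when $V_i\in I_z$, and with label $0$ exactly when $V_i\in-I_z$. Since $\mu(I_z)=\pi(z)p_B(z)$ and $\mu(-I_z)=(1-\pi(z))p_B(z)$, we have the identities
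\begin{align}
kB_k(z)\,\bigl(\hat\pi_k(z)-\pi(z)\bigr)&=(1-\pi(z))\,S_k(I_z)-\pi(z)\,S_k(-I_z),\label{num}\\
kB_k(z)&=kp_B(z)+S_k(I_z)+S_k(-I_z).\label{den}
\end{align}
For $g\in\ell^\infty([0,1]\times\calH)$, write $g(t,[x,y])=g(t,(-\infty,y])-g(t,(-\infty,x))$ and define
\[
(\Lambda g)(t,z)=\frac{(1-\pi(z))\,g(t,I_z)-\pi(z)\,g(t,-I_z)}{t\,p_B(z)},\qquad(t,z)\in[t_0,1]\times K.
\]
The map $\Lambda$ is linear, and $\|\Lambda g\|\le2\|g\|/\beta$. With $\rho_n(t,z)=kB_k(z)/(nt\,p_B(z))$, identities \eqref{num} and \eqref{den} give
\[
\rho_n\sP_n=\Lambda G_n,\qquad
\|\rho_n-1\|\le\frac{1+4\sqrt n\,\|G_n\|}{n\beta}.
\]
Lemma~\ref{strip} with $J=\R$ shows that $\|G_n\|=O_P(1)$. It follows that $\|\rho_n-1\|=o_P(1)$, and hence that $\|\sP_n-\Lambda G_n\|=o_P(1)$. By Lemma~\ref{muller} and (W2), $\sP_n\Rightarrow\sP:=\Lambda G$. As a continuous linear image of $G$, this process is tight, centered and Gaussian.

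To compute its covariance, observe that
\[
\xi(z):=(1-\pi(z))\one_{I_z}(V_1)-\pi(z)\one_{-I_z}(V_1)=\one_{\{|Z_1-z|\le h\}}(Y_1-\pi(z))
\]
has mean zero. By bilinearity,
\[
\operatorname{Cov}\bigl(\sP(s,u),\sP(t,v)\bigr)=\frac{s\wedge t}{st}\,\frac{E[\xi(u)\xi(v)]}{p_B(u)p_B(v)}=\frac{s\wedge t}{st}\,\eta(u,v),
\]
where the last step uses $(Y_1-\pi(u))(Y_1-\pi(v))=(1-\pi(u)-\pi(v))Y_1+\pi(u)\pi(v)$.

(ii) Let $\Delta(r,x)=(q(x)-q(r))/(x-r)$, and for $0<\delta<\min(a,1-b)$ put
\[
\omega(\delta)=\sup\bigl\{|\Delta(r,x)-q'(r)|:\ r\in[a,b],\ 0<|x-r|\le\delta\bigr\}.
\]
Then $\omega(\delta)\to0$ as $\delta\to0$. For $x\in[a,b]$, this follows from the mean value theorem and the uniform continuity of $q'$. For $x>b$, both $r$ and $x$ are within $\delta$ of $b$, and $\Delta(r,x)$ is a convex combination of $\Delta(b,x)$ and, if $r<b$, $\Delta(r,b)$. These two slopes and $q'(r)$ all tend to $q'(b)$ as $\delta\to0$. The case $x<a$ is symmetric.

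Fix $\delta$. By (i), $\|\sP_n\|=O_P(1)$, so $\|\sP_n\|\le\delta\sqrt n$ outside a set whose outer probability tends to zero. When this inequality holds, every $\hat\pi_k(z)$ is within $\delta$ of $\pi(z)$ and thus lies in $(0,1)$, and
\[
\|\sC_n-q'(\pi)\sP_n\|\le\omega(\delta)\,\|\sP_n\|.
\]
Since $\delta$ is arbitrary, the left-hand side is $o_P(1)$. Multiplication by the bounded function $q'(\pi)$ is continuous and linear, so (W2) yields $\sC_n\Rightarrow q'(\pi)\sP$, a tight centered Gaussian process. Its covariance follows from (i) and the inverse function rule $q'(r)=-1/\psi(q(r))$, with $1/\infty=0$.

Restriction to $t=1$ is a continuous map into $\ell^\infty(K)$, which gives the last assertion of the theorem.
\end{proof}

\end{document}
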